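\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\ridge}{\operatorname{ridge}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{The Capacity of Retrieval-Guided Fine-Tuning:\\ Exact Minimax Risk without Task Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Retrieval-guided fine-tuning (RAG-FT) must find the datasets that match a target task before it can train on them. We determine exactly what this search costs in high-dimensional linear regression, with $m$ target samples, $K$ candidate datasets, any fixed number $s$ of relevant ones, and no separation between tasks. The limiting minimax risk is an explicit function of $(\log K)/m$ with three phases. Up to a positive capacity, retrieval is free: the risk equals that of an oracle who is given the relevant datasets. Beyond a second threshold, retrieval cannot improve on target-only training. The free phase exists because distractors that are numerous enough to hide the relevant data also reveal where the target lies. The thresholds are set by the shared information among the query and the relevant datasets. To evaluate them, we prove that no prior has a flatter regression learning curve than the Gaussian. When $m$ is much smaller than the dimension, a regime that includes corpora of polynomial size, an explicit polynomial-time algorithm attains the minimax risk. In that regime we also show that overlapping datasets destroy the free phase.
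\end{abstract}

\section{Introduction}

A RAG-FT system uses a small target dataset to choose data from a large corpus, and then trains on its choice. Lad and Hao~\cite{ladhao} model this as multi-task linear regression. They give conditions under which it beats the standard baselines, provided that retrieval rarely fails, and they bound the failure probability by assuming that every irrelevant task is far from the target. That assumption becomes harder to meet as the corpus grows and collects near misses. The question behind their analysis is therefore unresolved. How much accuracy is lost by not knowing which data are relevant, and how large can the corpus be before retrieval stops paying?

We answer this question in their homoscedastic model, optimizing over all estimators and allowing several relevant datasets. Model selection theory suggests a loss that grows steadily with $r=(\log K)/m$. The true behavior is different. The minimax excess risk converges to
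\[
\max\bigl\{\text{oracle risk},\ \text{target-only Bayes risk under the prior }\mathcal N(0,P_rI_d/d)\bigr\},
\]
where $P_r$ is an explicit function of $r$ that vanishes at zero. It measures how widely the tasks can be spread while still hiding the relevant datasets. Since the formula is a maximum, a corpus can be exponentially large at no first-order cost.

\paragraph{Contributions.}
\begin{enumerate}[label=(\roman*)]
\item We find the exact limiting minimax risk for every corpus growth rate and every fixed number of relevant datasets (Theorem~\ref{thm:main}). This gives necessary and sufficient conditions for matching the oracle and for beating target-only training in the worst case.
\item For few-shot queries, we attain this risk in polynomial time by alternately discarding datasets and shrinking toward a center learned from the survivors (Theorem~\ref{thm:alg}).
\item We find the exact few-shot risk when the datasets may be dependent. Retrieval then multiplies the oracle's prediction risk by $K^{2/m}$, up to the trivial bound, so no free phase remains (Theorem~\ref{thm:dep}).
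\end{enumerate}

\section{Related work}

Adaptation to unknown informative sources is studied in~\cite{licaili,blanchard,hanneke,hannekexu}. The closest statistical treatment is that of Chakraborty and Maity~\cite{chakraborty}, who allow biased sources, determine the order of the adaptation cost for a fixed number of sources, and bound it for a growing number. In our model, aggregation~\cite{tsybakov} gives a remainder of order $(\log K)/m$. Bounds up to constants cannot detect either transition found here. Exact risks are known for weighted ridge with a fixed number of sources~\cite{kovacevic}, and for minimax estimation from one dataset~\cite{dicker}. In information theory, Willems et al.~\cite{willems} and Tuncel and G\"und\"uz~\cite{tuncel} find identification and reconstruction limits for databases drawn i.i.d.\ from a known law. Our tasks are arbitrary and identification need not succeed. Our partition functional is the shared information of~\cite{chan}, and Lemma~\ref{lem:hide} is a soft-covering argument~\cite{cuff}. Proposition~\ref{prop:curve} is a random-design counterpart of the single-crossing property of Gaussian channels~\cite{guo,rpd}; for i.i.d.\ priors, the regression learning curve itself is computed in~\cite{rp,barbier}. We also borrow the information pigeonhole used in pinning lemmas~\cite{montanari}, the passage from cumulative log loss to estimation~\cite{yangbarron}, and the use of trusted data to choose from a list~\cite{csv}. The one-sample step of Lemma~\ref{lem:pred} is related to conditional central limit theorems~\cite{reeves}.

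\section{Problem setup}

\paragraph{Multi-task data model.} Let $\Theta=\{u\in\mathbb R^d:\|u\|\le B\}$. A sample from task $u$ is a pair $(x,y)$ with
\[
y=x^\top u+\varepsilon,\qquad x\sim\mathcal N(0,I_d),\qquad \varepsilon\sim\mathcal N(0,1)\text{ independent of }x.
\]
A known noise level $\sigma$ reduces to this case by rescaling. An \emph{instance} consists of $\theta_1,\dots,\theta_K\in\Theta$ and a tuple $J=(J_1,\dots,J_s)$ of distinct indices with $\theta_{J_1}=\dots=\theta_{J_s}=:\theta$. The learner observes a query set $D'$ of $m$ samples from $\theta$ and a dataset $D_k$ of $n$ samples from each $\theta_k$. All samples are independent. We call the datasets outside $J$ \emph{distractors}. The case $s=1$ is the model of~\cite{ladhao}.

\paragraph{Risk functional.} The prediction risk of $\hat\theta$ is $1+\|\hat\theta-\theta\|^2$. We study
\[
\mathcal E_d=\inf_{\hat\theta}\ \sup_{\text{instances}}\E\|\hat\theta-\theta\|^2,
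\]
where $\hat\theta$ is any function of $(D',D_1,\dots,D_K)$.

\begin{assumption}[\textbf{Scaling}]\label{ass}
The constants $B>0$ and $s\ge1$ are fixed, and $K\ge s$. As $d\to\infty$,
\[
m\to\infty,\qquad \frac md\to\alpha\in[0,\infty),\qquad \frac nd\to\beta\in(0,\infty),\qquad \frac{\log K}{m}\to r\in[0,\infty).
\]
\end{assumption}

This assumption holds throughout. The \emph{few-shot} case $\alpha=0$ includes $m\asymp\log d$ with $K$ polynomial in $d$.

\paragraph{Gaussian learning curves.} For $t\ge0$ and $P>0$, let $M(t,P)$ be the positive solution of
\[
\frac1M=\frac1P+\frac t{1+M},
\]
and set $M(t,0)=0$. This is the limiting Bayes risk from $td$ samples under the prior $\mathcal N(0,PI_d/d)$. Put
\[
\lambda(t,P)=\tfrac12\log(1+M(t,P)),\quad I_P(t)=\int_0^t\lambda(u,P)\,du,\quad \Gamma_P(a,b)=I_P(a)+I_P(b)-I_P(a+b).
\]
Under the same prior, $\Gamma_P(a,b)$ is the mutual information per dimension between datasets of sizes $ad$ and $bd$.

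\paragraph{The hiding rate.} For $\alpha>0$, define
\begin{equation}\label{eq:C}
\cC(P)=\frac1\alpha\min\Bigl\{\Gamma_P(\alpha,s\beta),\ \min_{0\le Q\le P}\Bigl[I_P(\alpha)-I_Q(\alpha)+\frac1s\sum_{j=0}^{s-1}\Gamma_Q(\alpha+j\beta,\beta)\Bigr]\Bigr\}.
\end{equation}
For $s=1$ this is just $\Gamma_P(\alpha,\beta)/\alpha$. For $\alpha=0$, define
\[
\cC(P)=\frac12\log\frac{1+P}{1+M(s\beta,P)}.
\]
In both cases $\cC$ is continuous and strictly increasing, and $\cC(0)=0$ (Appendix~\ref{app:A}).

\paragraph{Information densities.} Write $V_0=D'$ and $V_i=D_{J_i}$. Given a prior on $\theta$, let $q$ denote marginal densities of these data. For a partition $\cP$ of a set $A\subseteq\{0,\dots,s\}$, put
\[
\iota_\cP=\log q(V_A)-\sum_{A'\in\cP}\log q(V_{A'}).
\]
Partitions are of $\{0,\dots,s\}$ unless stated otherwise. The partition with one part has $\iota_\cP=0$.

\section{Theoretical analysis: under arbitrary task configurations}\label{sec:main}

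We first show that the densities $\iota_\cP$ govern whether the relevant datasets can be hidden. We then bound these densities in terms of estimation error, and combine the two steps.

\subsection{Hiding and retrieving the relevant datasets}

For the lower bound, let $\theta\in\Theta$, $D'$ and identically distributed \emph{records} $R_1,\dots,R_s$ have any joint law for which the densities $\kappa_H=\log[q(D',R_H)/(q(D')\prod_{i\in H}q(R_i))]$ exist. A \emph{null corpus} is an $s\times L$ array of independent records with the law of $R_1$, independent of $(\theta,D',R_1,\dots,R_s)$. The \emph{planted corpus} overwrites a uniformly chosen entry of row $i$ with $R_i$, for each $i$.

\begin{lemma}[\textbf{Hiding}]\label{lem:hide}
For every $\Theta$-valued function of the query and the corpus, and every $\tau>0$, the mean squared errors under the null and planted corpora differ by at most
\[
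C\bigl(e^{-\tau/2}+\PP\{\kappa_H>|H|\log L-\tau\text{ for some nonempty }H\subseteq[s]\}\bigr),
\]
where $C$ depends only on $B$ and $s$.
\end{lemma}

The next lemma is a converse for arbitrary task configurations. A \emph{random half} keeps each indexed distractor $(k,D_k)$ independently with probability $1/2$.

\begin{lemma}[\textbf{Retrieval under a Learned Prior}]\label{lem:retrieve}
Fix any prior on instances. There is an integer $0\le t<\sqrt d$ with the following property. Let $Z$ consist of $t$ random halves. Let $S$ be the union of one more random half and the indexed relevant datasets. Compute $\iota_\cP$ using the law of $\theta$ given $Z$ as the prior. Then the posterior mass of the true tuple satisfies
\[
-\log\PP(J\mid Z,D',S)\le\max_\cP\bigl\{(|\cP|-1)\log K-\iota_\cP\bigr\}+O_P(\sqrt d).
\]
\end{lemma}

\noindent\textbf{Proof sketch.} Choose $t$ so that a further random half reveals little about the target's data. An index with appreciable posterior mass is cheap to guess, and we can move its dataset into the query. If no relevant index has such mass, a subsample that contains the relevant datasets is indistinguishable from one that omits them. It then predicts the query no better than $Z$ does. Bayes' rule and induction give the bound.

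\subsection{Learning curves of arbitrary priors}

The learned prior can have arbitrary dependence between its coordinates. Let $\mmse_N(\pi)$ denote the Bayes risk from $N$ samples under a prior $\pi$.

\begin{proposition}[\textbf{Gaussian Learning Curves Are the Flattest}]\label{prop:curve}
Let $\pi_d$ be any priors on $\Theta$, let $N_1\le N_2$ with $N_i/d\to t_i<\infty$, and let $P\ge0$. Then
\[
\limsup\mmse_{N_1}(\pi_d)\le M(t_1,P)\quad\Longrightarrow\quad\limsup\mmse_{N_2}(\pi_d)\le M(t_2,P).
\]
\end{proposition}

To relate these curves to information, we show that small log loss yields a good estimate, with no loss in the constant. Let $\varphi_\nu$ be the $\mathcal N(0,\nu)$ density. For a probability measure $\mu$ on $\Theta$, put $q_{\mu,\nu}(D)=\int\prod_{(x,y)\in D}\varphi_\nu(y-x^\top u)\,\mu(du)$.

\begin{lemma}[\textbf{From Prediction to Estimation}]\label{lem:pred}
Fix $\nu_0\ge1$. From $\mu$, a number $\nu\in[1,\nu_0]$, a set $D$ of $\ell$ target samples and $\lceil\sqrt\ell\rceil$ further ones, one can compute $c\in\Theta$ and $\hat v\in[0,4B^2]$ such that
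\[
\hat v=\|c-\theta\|^2+o_P(1),\qquad \tfrac12\log\bigl(2\pi e(1+\hat v)\bigr)\le-\tfrac1\ell\log q_{\mu,\nu}(D)+o_P(1)
\]
as $\ell\to\infty$, uniformly in $d,\theta,\mu,\nu$. If $\mu$ consists of $L$ atoms, the running time is $L\,\mathrm{poly}(d,\ell)$.
\end{lemma}

\begin{proposition}[\textbf{Either Estimable or Retrievable}]\label{prop:dich}
Let $\alpha>0$ and $\cC(P)>r$. For each prior $\pi$ on $\Theta$ there is a list of at most $d$ estimators based on $D'$ with the following property. With probability $1-o(1)$, uniformly in $\pi$, either one of them has squared error at most $M(\alpha,P)$, or $\iota_\cP\ge(|\cP|-1)\log K$ for every $\cP$.
\end{proposition}

\subsection{The minimax risk and comparison with the baselines}

\begin{theorem}[\textbf{Exact Minimax Risk of RAG-FT}]\label{thm:main}
Under Assumption~\ref{ass}, let $P_r=\max\{P\in[0,B^2]:\cC(P)\le r\}$. Then
\[
\lim_{d\to\infty}\mathcal E_d=\max\bigl\{M(\alpha+s\beta,B^2),\ M(\alpha,P_r)\bigr\}.
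\]
\end{theorem}

The oracle's minimax risk is $M_{\rm or}=M(\alpha+s\beta,B^2)$, and the target-only minimax risk is $M(\alpha,B^2)$. Define
\[
\frac1{P_{\rm free}}=\frac1{B^2}+\frac{s\beta}{1+M_{\rm or}},\qquad r_{\rm free}=\cC(P_{\rm free}),\qquad r_{\max}=\cC(B^2).
\]
Then $M(\alpha,P_{\rm free})=M_{\rm or}$ and $0<r_{\rm free}<r_{\max}$. Hence RAG-FT matches the oracle if and only if $r\le r_{\rm free}$, and it beats target-only training if and only if $r<r_{\max}$. Between the thresholds, the risk increases continuously. We call $r_{\rm free}$ the \emph{retrieval capacity}.

The two terms of~\eqref{eq:C} describe the hardest corpora. In the first, every task is repeated $s$ times, so agreement between datasets does not single out the target. In the second, the tasks form clusters of squared radius $Q$. The corpus then spends part of its size on hiding the right cluster, and the rest on hiding the relevant datasets inside it.

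\section{Theoretical analysis: under few-shot queries}\label{sec:few}

\subsection{An optimal polynomial-time algorithm}

Let $\alpha=0$ and, for now, $s=1$. For a dataset $D=(X,y)$, let $\ridge_{c,P}(D)$ be the projection onto $\Theta$ of the minimizer of $\|y-Xu\|^2+(d/P)\|u-c\|^2$. Fix $P$ with $\cC(P)>r$, and an integer $T$ such that
\begin{equation}\label{eq:T}
T(\cC(P)-r)>r+\tfrac12+\tfrac12\log(1+B^2).
\end{equation}
Put $\ell=\lfloor m/(T+1)\rfloor$ and $\phi(v)=1+M(\beta,P)+(v-P)\,\partial_PM(\beta,P)$. Start from $\Omega_0=[K]$, $c_0=0$ and $\hat v_0=B^2$. For $t=0,\dots,T-1$:
\begin{enumerate}
\item \emph{Fit.} Compute $u_k=\ridge_{c_t,P}(D_k)$ for each $k\in\Omega_t$.
\item \emph{Filter.} Take $\ell$ fresh query samples. Let $\Omega_{t+1}$ contain those $k\in\Omega_t$ for which $u_k$ has mean squared residual at most $\nu_t=\phi(\hat v_t)+1/T$. Stop if $|\Omega_{t+1}|\le m$.
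\item \emph{Re-center.} Form $U_t$ by keeping each index of $\Omega_t$ with probability $m^{-1/2}$. Obtain $(c_{t+1},\hat v_{t+1})$ from Lemma~\ref{lem:pred}, using the same $\ell$ samples, $\lceil\sqrt\ell\rceil$ fresh ones, $\nu=\nu_t$, and the empirical distribution $\mu$ of $(u_k)_{k\in U_t}$. If $U_t$ is empty, keep $(c_t,\hat v_t)$.
\end{enumerate}
The candidates are all the centers and, if the loop stopped, the fits $\ridge_{0,B^2}(D_k)$ of the surviving datasets. Output the candidate with the smallest squared loss on the unused query samples. For $s>1$, first merge the datasets into disjoint groups of $s$ with nearly equal parameters, as in Appendix~\ref{app:alg}.

\begin{theorem}[\textbf{Efficient Optimal Retrieval}]\label{thm:alg}
Let $\alpha=0$ and $\cC(P)>r$. The algorithm has worst-case excess risk at most $\max\{M(s\beta,B^2),P\}+o(1)$. Its running time is $K\,\mathrm{poly}(d)$ for $s=1$, and $K^2\,\mathrm{poly}(d)$ for every fixed $s$.
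\end{theorem}

\noindent\textbf{Proof sketch.} If many datasets pass the filter, their mixture predicts the query well, and the center improves. Otherwise the candidate set shrinks quickly. The total shrinkage is at most a factor $K$, so the procedure either isolates the relevant dataset or finds a center with squared error at most $P$.

\subsection{Separation between independent and dependent corpora}

Let $\mathcal E_d^{\rm dep}$ be the minimax excess risk when the distractors may depend arbitrarily on the relevant dataset. The query remains independent of the corpus.

\begin{theorem}[\textbf{Dependence Removes the Free Phase}]\label{thm:dep}
For $\alpha=0$ and $s=1$,
\[
1+\lim_{d\to\infty}\mathcal E_d^{\rm dep}=\min\bigl\{1+B^2,\ e^{2r}(1+M(\beta,B^2))\bigr\}.
\]
The lower bound only needs datasets that share some of their samples.
\end{theorem}

An argument that treats the $K$ fitted models as an arbitrary dictionary applies to dependent corpora as well. Such an argument therefore cannot establish a positive retrieval capacity.

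\section{Numerical examples}

Take $B=s=\beta=1$ and $\alpha=0$. The minimax excess risk equals the oracle value $(\sqrt5-1)/2\approx0.618$ up to $r_{\rm free}\approx0.061$. It reaches the target-only value $1$ at $r_{\max}\approx0.106$. At $r=r_{\rm free}$, dependent corpora already force excess risk about $0.83$.

For $s=1$ and $\alpha=\beta\to\infty$, we get $\alpha r_{\rm free}\to\frac12\log\frac43$. With large datasets of equal size, retrieval is thus free up to about $(4/3)^{d/2}$ candidates.

\section{Conclusion}

RAG-FT does not need separated tasks to reach the oracle's minimax risk. With independently sampled datasets, the exact requirement is $r\le r_{\rm free}$. Our estimators reach this threshold by using the irrelevant datasets to learn where the target lies, and then retrieving relative to what they have learned.

\section{Limitations}

The results are first-order asymptotics for the worst-case risk, and do not assert dominance on every instance. They assume isotropic Gaussian covariates, known $B$, $s$ and noise level, and relevant tasks that match the target exactly. For $\alpha>0$ the upper bound uses the minimax theorem and gives no efficient algorithm. We do not treat growing $s$ or the rank-dependent noise of~\cite{ladhao}, and we report no experiments.

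\appendix

\section{Technical preliminaries}\label{app:A}

Constants may depend on fixed parameters, but never on $d$, the instance or the prior. Projection onto $\Theta$ cannot increase error, so final estimates are taken in $\Theta$. Their losses are then bounded, and bounds in probability imply bounds in expectation. We write $\mathsf I$ for mutual information and fix measurable versions of all kernels, eigenvectors and grids.

\paragraph{Properties of $M$ and $\cC$.} Define $F(t,v)=\bigl(\frac{1+v}{v^2}-\frac t{1+v}\bigr)^{-1}$. For $P>0$ and $M=M(t,P)$, implicit differentiation gives
\begin{equation}\label{eq:der}
-\partial_tM=F(t,M)=\frac1{M^{-2}+P^{-1}},\qquad \partial_P\lambda=\frac{F(t,M)}{2P^2},\qquad 0<P\,\partial_PM\le M\le P.
\end{equation}
Thus $\lambda$ and $\partial_P\lambda$ strictly decrease in $t$. For $a,b>0$, it follows that $\Gamma_P(a,b)=\int_0^a[\lambda(u,P)-\lambda(b+u,P)]\,du$ strictly increases in both $a$ and $P$. Likewise $\cC$ strictly increases when $\alpha=0$. For the inner minimum in~\eqref{eq:C}, let $P<P'$ and let $Q'$ be optimal at $P'$. Then $Q=\min(Q',P)$ gives a strictly smaller value at $P$. So $\cC$ strictly increases in all cases. Continuity and $\cC(0)=0$ follow from the definitions.

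\paragraph{Marchenko--Pastur law~\cite{bai}.} Let $X$ be an $N\times d$ standard Gaussian matrix with $N/d\to t\ge0$, and let $G=(X^\top X+(d/P)I_d)^{-1}$. In probability,
\[
\Tr G\to M(t,P),\qquad dP^{-2}\Tr G^2\to\partial_PM(t,P).
\]
We use three consequences. First, the Bayes risk under $\mathcal N(0,PI_d/d)$ is $\E\Tr G\to M(t,P)$.

Second, the unprojected ridge error is $GX^\top\varepsilon+(d/P)G(c-\theta)$. For $c\in\Theta$ independent of the data, rotation invariance shows that its squared norm is $\Tr G+dP^{-2}\Tr G^2\,(\|c-\theta\|^2-P)+o_P(1)$. Hence
\begin{equation}\label{eq:ridge}
\|\ridge_{c,P}(D)-\theta\|^2\le M(t,P)+(\|c-\theta\|^2-P)\,\partial_PM(t,P)+o_P(1).
\end{equation}
In particular, $\ridge_{0,B^2}$ has squared error at most $M(t,B^2)+o_P(1)$ throughout $\Theta$.

Third, under the Gaussian prior, the predictive law of a new label is normal with variance $1+x^\top Gx$. The standardized innovations are independent standard normals. Let $p_\theta$ denote the likelihood. If $\tilde D$ contains $\ell\to\infty$ further samples with $\ell/d\to a$, the chain rule gives
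\begin{equation}\label{eq:gauss}
\frac1\ell\log\frac{p_\theta(\tilde D)}{q(\tilde D\mid D)}\to\int_0^1\lambda(t+au,P)\,du\quad\text{in probability}.
\end{equation}

\paragraph{Minimax theorem~\cite{wald}.} Suppose that the parameter and action spaces are compact metric spaces, the loss is continuous, and the model is dominated and continuous in total variation. Then the minimax risk over randomized rules is the supremum of the Bayes risks. These conditions hold for $\mathcal E_d$, and convexity of the loss removes the randomization.

\paragraph{Gaussian Poincar\'e inequality.} For a smooth function $g$ of a standard Gaussian vector, $\operatorname{Var}g\le\E\|\nabla g\|^2$.

\paragraph{Validation.} On $\ell$ fresh samples, the mean squared residual of $u$ has the law of $(1+\|u-\theta\|^2)\chi^2_\ell/\ell$. By a union bound, these residuals estimate the errors of $e^{o(\ell)}$ points of $\Theta$ simultaneously to within $o_P(1)$.

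\paragraph{Domination.} If $p(\cdot\mid Y)$ is the conditional density of $X$, and $w(\cdot\mid Y)$ is any sub-probability density, Markov's inequality gives
\begin{equation}\label{eq:dom}
\PP\{w(X\mid Y)>e^up(X\mid Y)\}\le e^{-u}.
\end{equation}

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:hide}}

Write $\|\hat\theta-\theta\|^2=\|\theta\|^2+\langle(\|\hat\theta\|^2,-2\hat\theta),(1,\theta)\rangle$, and put $g(D',R)=e^{\kappa_{[s]}}\E[(1,\theta)\mid D',R]$. For $a\in[L]^s$, let $g_a$ be $g$ evaluated at the entries chosen by $a$. Let $\E_0$ denote expectation under the null corpus. Since $\E_0[g_a\mid D']=\E[(1,\theta)\mid D']$, a change of measure bounds the difference of risks by
\[
C\,\E_0\Bigl\|L^{-s}\sum_a\bigl(g_a-\E_0[g_a\mid D']\bigr)\Bigr\|.
\]
Split $g$ according to the event $\mathcal G$ that $\kappa_H\le|H|\log L-\tau$ for all nonempty $H$. The part outside $\mathcal G$ contributes at most $C\,\PP(\mathcal G^c)$.

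For the part on $\mathcal G$, terms that share no entry are independent given $D'$. Suppose that two terms share exactly the entries in rows $H\ne\emptyset$. Integrating out the other entries of one term bounds the expected product of their norms by
\[
C\,\E[e^{\kappa_H};\mathcal G]\le CL^{|H|}e^{-\tau}.
\]
Such pairs form a fraction at most $L^{-|H|}$ of all pairs. The centered average therefore has second moment at most $C2^se^{-\tau}$. \qed

\subsection{Proof of Lemma~\ref{lem:retrieve}}

\step{Step 1: Choosing $Z$.} Let $W_p$ be a fresh thinning that keeps each indexed distractor with probability $p$, and let $Z_t$ consist of $t$ random halves. Given $\theta$, the data $V=(V_0,\dots,V_s)$ are independent of all thinnings. The chain rule gives
\[
\sum_{0\le t<\sqrt d}\mathsf I(V;W_{1/2}\mid Z_t)\le\mathsf I(V;\theta)=O(d).
\]
Choose $t$ whose summand is $O(\sqrt d)$, and set $Z=Z_t$. All densities and posteriors below are conditional on $Z$, which we omit from the notation.

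The positive part of an information density has mean at most the mutual information plus one. Data processing and~\eqref{eq:dom} therefore imply that, for $p\le1/2$, $E\subseteq\{0,\dots,s\}$ and any sub-probability density $\tilde q(\cdot\mid W_p)$,
\begin{equation}\label{eq:sat}
\log\tilde q(V_E\mid W_p)\le\log q(V_E)+O_P(\sqrt d).
\end{equation}

\step{Step 2: The induction.} Let $E\subseteq\{0,\dots,s\}$ be nonempty, let $H\subseteq[s]\setminus E$, and let $p\le1/2$. The datasets in $E$ are exposed, and those in $H$ are hidden in the unordered collection $S_{H,p}=W_p\cup\{(J_i,V_i):i\in H\}$. Put
\[
h(E,H,p)=-\log\PP(J_H\mid V_E,S_{H,p}),\qquad \bar h(E,H)=\max_\cP\{(|\cP|-1)\log K-\iota_\cP\},
\]
where $\cP$ ranges over the partitions of $E\cup H$ that keep $E$ inside one part. We prove
\[
h(E,H,p)\le\bar h(E,H)+O_P(\sqrt d)
\]
by induction on $j=|H|$. The lemma is the case $(\{0\},[s],1/2)$. For $j=0$, both $h$ and $\bar h$ vanish.

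Let $j\ge1$. Write $S=S_{H,p}$, and let $\rho$ be the posterior of $J_H$ given $(V_E,S)$. Call an index \emph{heavy} if it appears in a tuple drawn from $\rho$ with probability at least $1/d$. There are at most $sd$ heavy indices.

\step{Step 3: Some hidden index is heavy.} Fix $i\in H$. Consider the sub-probability kernel that gives each heavy index weight $1/(sd)$ as a guess for $J_i$, removes its dataset from $S$, and treats it as $V_i$. It draws the other indices from the posterior for $(E\cup\{i\},H\setminus\{i\},p)$. On the event that $J_i$ is heavy, \eqref{eq:dom} gives
\[
h(E,H,p)\le\log(sd)+h(E\cup\{i\},H\setminus\{i\},p)+O_P(1).
\]
The claim follows on this event, since $\bar h(E\cup\{i\},H\setminus\{i\})\le\bar h(E,H)$.

\step{Step 4: No hidden index is heavy.} Call this event $\mathcal D$. Let $U$ be an independent uniformly random subset of $[K]$, and let $S_U$ be the part of $S$ with indices in $U$. Let $\PP_1$ and $\PP_0$ be the laws conditioned on $J_H\subseteq U$ and on $J_H\cap U=\emptyset$, respectively. Neither conditioning changes the law of the variables other than $U$. Under $\PP_1$, the collection $S_U$ is a copy of $S_{H,p/2}$. Under $\PP_0$, it is a copy of $W_{p/2}$.

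Restrict both laws to $\mathcal D$. The resulting measures on $(Z,V_E,S,U)$ have densities
\[
L_1=2^j\sum_a\rho(a)\mathbf 1\{a\subseteq U\},\qquad L_0=2^j\sum_a\rho(a)\mathbf 1\{a\cap U=\emptyset\}
\]
with respect to the unconditioned law. Both sums run over tuples without heavy indices. Given $(Z,V_E,S)$, the two densities have the same mean. Disjoint tuples give independent indicators, and the tuples meeting a given $a$ have total mass at most $j/d$. Each conditional variance is thus at most $2^jj/d$, so
\begin{equation}\label{eq:tv}
\E|L_1-L_0|=O(d^{-1/2}).
\end{equation}

Fix $i\in H$. For any collection $S'$, define a sub-probability kernel $w(\cdot\mid S')$ on its tuples as follows. Give each index weight $1/K$ as a guess for $J_i$, remove its dataset and treat it as $V_i$, and draw the other indices from the posterior for $(\{i\},H\setminus\{i\},p/2)$. Put
\[
\tilde q(v\mid S')=\sum_aw(a\mid S')\,q(V_E=v\mid V_H=D_a).
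\]
This is a sub-probability density in $v$. By~\eqref{eq:sat}, under $\PP_0$,
\[
\log\tilde q(V_E\mid S_U)\le\log q(V_E)+O_P(\sqrt d).
\]
By~\eqref{eq:tv}, the same bound holds under $\PP_1$ on $\mathcal D$.

\step{Step 5: Bayes' rule.} Work under $\PP_1$. The posterior of $J_H$ given $(V_E,S,U)$ is $2^j\rho(a)\mathbf 1\{a\subseteq U\}/L_*$, where $L_*=2^j\sum_{a\subseteq U}\rho(a)$ sums over all tuples. Since $L_*$ is the density of $\PP_1$ on the conditioning variables, $\PP_1(L_*\le\epsilon)\le\epsilon$. Compare this posterior, by~\eqref{eq:dom}, with the kernel
\[
a\mapsto w(a\mid S_U)\,q(V_E\mid V_H=D_a)/\tilde q(V_E\mid S_U).
\]
On $\mathcal D$, Step~4 and the induction hypothesis give
\[
h(E,H,p)\le\log K+\bar h(\{i\},H\setminus\{i\})-\log\frac{q(V_E,V_H)}{q(V_E)q(V_H)}+O_P(\sqrt d).
\]
Adjoining $E$ as a new part to a partition of $H$ shows that the first three terms sum to at most $\bar h(E,H)$. The resulting claim does not involve $U$, so it holds under the original law. \qed

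\subsection{Proof of Proposition~\ref{prop:curve}}

\step{Step 1: A first crossing.} Fix $\epsilon\in(0,1)$ and put $b(t)=M((1-\epsilon)t,P+\epsilon)$. It suffices to show that, for large $d$, $\mmse_N<b(N/d)$ for all $N\in[N_1,N_2]$. Otherwise take the first violating $N$, and a subsequence with $N/d\to t$. Since $\mmse_N\le\mmse_{N_1}$ and $M(t_1,P)<b(t_1)$, we have $t>t_1\ge0$. Hence
\[
b(N/d)\le\mmse_N\le\mmse_{N-1}<b((N-1)/d).
\]
Put $v=b(t)>0$, $t'=(1-\epsilon)t$ and $\Delta=\mmse_{N-1}-\mmse_N$. Then $\mmse_N\to v$, and~\eqref{eq:der} gives
\begin{equation}\label{eq:cross}
\limsup d\Delta\le(1-\epsilon)F(t',v).
\end{equation}
We will contradict this by proving $\liminf d\Delta\ge F(t',v)$.

\step{Step 2: A matrix martingale.} Let $\xi$ be the error of the posterior mean from $N$ samples, and set $S_j=\E[\xi\xi^\top\mid x_1,\dots,x_j]$. The posterior mean minimizes this matrix, in the semidefinite order, among all $\mathbb R^d$-valued estimators. Comparison with $0$ and with $(N-j)^{-1}\sum_{i>j}x_iy_i$ gives, deterministically,
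\[
\Tr S_j\le B^2,\qquad \|S_j\|_{\rm op}\le\frac{1+2B^2}{N-j}=O(1/d)\qquad\text{for }j\le j_1:=\lfloor(1-\epsilon)N\rfloor.
\]
Fix $j\le j_1$ and write $x=x_{j+1}$. Let $\tilde\theta$ be the posterior mean that omits sample $j+1$, and let $T$ be its error matrix given $x_1,\dots,x_j$. Then $T$ is independent of $x$, and $\Tr T\le B^2$. Comparison with $\tilde\theta+Tx(y_{j+1}-x^\top\tilde\theta)/(1+x^\top Tx)$ gives
\begin{equation}\label{eq:R}
R:=T-S_{j+1}\succeq\frac{Txx^\top T}{1+x^\top Tx}.
\end{equation}
Write $\E_x$ for expectation over $x$ alone. The matrix $\bar R=\E_xR=T-S_j$ is positive semidefinite, and $\E\Tr\bar R=\Delta=O(1/d)$.

\step{Step 3: Growth of a potential.} For $S\succeq0$, define
\[
\Psi(S)=\frac{\|S\|_F^2}{1+\Tr S}=\max_Y\bigl\{2\langle Y,S\rangle-(1+\Tr S)\|Y\|_F^2\bigr\}.
\]
Put $\tau=1+\Tr S_j$, $\tau'=1+\Tr S_{j+1}$, $A=S_j/\tau$ and $W=A(xx^\top-I_d)A$. Then $\Psi(S_j)=\tau\Tr A^2=O(1/d)$ and $\E_xW=0$. Taking $Y=A-W$ yields
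\[
\E_x\Psi(S_{j+1})\ge\Psi(S_j)+2\E_x\langle W,R\rangle+2\E_x[\tau'\langle A,W\rangle]-\E_x[\tau'\|W\|_F^2].
\]
By~\eqref{eq:R}, Cauchy--Schwarz and $T=S_j+\bar R$,
\[
\E_x\langle W,R\rangle\ge\frac{(\Tr AT)^2}{1+\Tr T}-\Tr(A^2\bar R)\ge\frac{\Psi(S_j)^2}\tau-O(d^{-2})\Tr\bar R.
\]
For the other two terms, use $\Tr A^k=O(d^{1-k})$ and $\operatorname{Var}_x(x^\top A^kx)=2\Tr A^{2k}$. With errors measured in $L^1$ over $x$,
\begin{align*}
\langle A,W\rangle&=x^\top A^3x-\Tr A^3=O(d^{-5/2}),\\
\|W\|_F^2&=(x^\top A^2x)^2-2x^\top A^4x+\Tr A^4=(\Tr A^2)^2+O(d^{-5/2}).
\end{align*}
Since $\tau'\le1+B^2$ and $\E_x\tau'=\tau$, we get $\E_x[\tau'\|W\|_F^2]=\Psi(S_j)^2/\tau+O(d^{-5/2})$. Put $z_j=d\,\E\Psi(S_j)$. Taking expectations and applying Cauchy--Schwarz again,
\[
z_{j+1}\ge z_j+\frac{z_j^2}{d(1+\mmse_N)}-O(d^{-3/2}),\qquad z_0\ge\frac{\mmse_N^2}{1+\mmse_N}.
\]
The right side increases in $z_j\ge0$. It is an Euler step, with vanishing total error, for $z'=z^2/(1+v)$ started at $v^2/(1+v)$. The solution is $F(\cdot,v)$, which is finite on $[0,t']$ by~\eqref{eq:der}. Hence $\liminf z_{j_1}\ge F(t',v)$.

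\step{Step 4: The gain from one sample.} At $j=j_1$, \eqref{eq:R} gives
\[
\Tr R\ge\frac{\|Tx\|^2}{1+x^\top Tx}\ge2x^\top ATx-(1+x^\top Tx)\,x^\top A^2x.
\]
The expectation over $x$ of the last expression is
\[
2\Tr AT-(1+\Tr T)\Tr A^2-2\Tr TA^2\ \ge\ \Psi(S_j)-O(1/d)\Tr\bar R-O(d^{-2}).
\]
Thus $d\Delta\ge z_{j_1}-O(1/d)$, which contradicts~\eqref{eq:cross}. \qed

\subsection{Proof of Lemma~\ref{lem:pred}}

\step{Step 1: One sample.} Let $g(x,y)=-\log\int\varphi_\nu(y-x^\top u)\,\mu(du)$. For $k\ge2$, let $\mathcal V$ be the span of the top $\min(k,d)$ eigenvectors of $\int uu^\top\mu(du)$. We claim that, for every $\theta\in\Theta$,
\begin{equation}\label{eq:one}
\E_\theta g\ge\tfrac12\log\bigl(2\pi e(1+\operatorname{dist}(\theta,\mathcal V)^2)\bigr)-C(\log k)^{-1/2}.
\end{equation}
For $\theta\in\mathcal V$ this is Gibbs' inequality. Otherwise let $\omega$ be the unit vector along the component of $\theta$ orthogonal to $\mathcal V$. Then $\int(\omega^\top u)^2\mu(du)\le B^2/k$.

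Put $w=y-x^\top u$ and $Y=\int w^2\mu(du)$, and let $\langle\cdot\rangle$ average over $\mu$ tilted by $e^{-w^2/(2\nu)}$. The derivative of $g$ in $x$ along $\omega$ is $\partial_\omega g=-\langle w\,\omega^\top u\rangle/\nu$. The tilt decreases in $w^2$, so $\langle w^2\rangle\le Y$. Its normalizer is at least $e^{-Y/2}$ by Jensen's inequality, and $|w|e^{-w^2/(2\nu)}/\nu\le1$. Therefore
\[
(\partial_\omega g)^2\le B^2\min\{Y,\ e^Y/k\}.
\]
Let $\PP_0$ make $x\sim\mathcal N(0,I_d)$ and $y\sim\mathcal N(0,2+2B^2)$ independent. Then $\E_0Y^2\le C$. Splitting at $Y=\frac12\log k$ gives $\E_0(\partial_\omega g)^2\le C/\log k$.

Let $\bar g$ be the Gaussian average of $g$ over the coordinate $\omega^\top x$. The Poincar\'e inequality gives $\E_0(g-\bar g)^2\le C/\log k$. Moreover,
\[
\E_0(d\PP_\theta/d\PP_0)^2\le\sqrt{2+2B^2}\;\E_\theta e^{y^2/(4+4B^2)}\le C.
\]
So $\E_\theta g\ge\E_\theta\bar g-C(\log k)^{-1/2}$. By Jensen's inequality, $e^{-\bar g}$ is a sub-probability density in $y$. It depends on $x$ only through the coordinates orthogonal to $\omega$. Given those coordinates, $y$ is normal with variance $1+\operatorname{dist}(\theta,\mathcal V)^2$. Gibbs' inequality now proves~\eqref{eq:one}.

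\step{Step 2: Many samples.} Take $k=2+\lfloor\sqrt{\log\ell}\rfloor$. Let $\mu_j$ be $\mu$ tilted by the $\varphi_\nu$-likelihood of the first $j$ samples, with corresponding $g_j$ and $\mathcal V_j$. Then
\[
-\log q_{\mu,\nu}(D)=\sum_{j=0}^{\ell-1}g_j(x_{j+1},y_{j+1}).
\]
Since $0\le g\le C+Y/2$, the summands have bounded conditional variances. The sum is thus within $O_P(\sqrt\ell)$ of the sum of the conditional means. By~\eqref{eq:one},
\[
\min_{j<\ell}\tfrac12\log\bigl(2\pi e(1+\operatorname{dist}(\theta,\mathcal V_j)^2)\bigr)\le-\tfrac1\ell\log q_{\mu,\nu}(D)+o_P(1).
\]
Each $\mathcal V_j\cap\Theta$ contains the projection of $\theta$ onto $\mathcal V_j$. It has a grid of accuracy $1/k$ with $(Ck^{3/2})^k=\ell^{o(1)}$ points. Validate the union of these grids on the further samples. Let $c$ be the winner, and let $\hat v$ be its validation loss minus one, clipped to $[0,4B^2]$. The computation consists of $\ell$ weighted second-moment matrices, their eigenvectors, and this validation. \qed

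\subsection{Proof of Proposition~\ref{prop:dich}}

It suffices to treat an arbitrary sequence of priors, and we may pass to subsequences. Put $\bar t=\alpha+s\beta$.

\step{Step 1: The information profile.} For $N$ samples $D$, let $i_N=\log(p_\theta(D)/q(D))$ and $f_\theta(N)=\E[i_N\mid\theta]$. Each increment of $f_\theta$ is an expected relative entropy, and lies in $[0,2B^2]$ by convexity.

With $w=X(\theta-u)+\varepsilon$, we have
\[
i_N=-\log\int e^{-\|w\|^2/2}\pi(du)-\|\varepsilon\|^2/2.
\]
The squared gradient of the first term in $(X,\varepsilon)$ is at most $1+4B^2$ times the posterior mean of $\|w\|^2$. This posterior mean is at most $\int\|w\|^2\pi(du)$. The Poincar\'e inequality therefore gives $\operatorname{Var}(i_N\mid\theta)\le CN$.

Define $\Phi_d(t)=f_\theta(td)/d$ on $[0,\bar t]$ by linear interpolation. Write $\Phi[a,b]=(\Phi(b)-\Phi(a))/(b-a)$, and let $t_A$ be the limiting sample size of $V_A$ divided by $d$. Since $p_\theta$ factorizes,
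\begin{equation}\label{eq:iota}
\iota_\cP/d=\sum_{A\in\cP}\Phi_d(t_A)-\Phi_d(\bar t)+o_P(1).
\end{equation}
For fixed $a<b$, apply Lemma~\ref{lem:pred} with $\nu=1$ and with $\mu$ the posterior after $\lfloor ad\rfloor$ samples, using the next $\lfloor(b-a)d\rfloor$ samples. By the variance bound, the resulting estimator $c_{a,b}$ uses $bd+o(d)$ samples and satisfies, uniformly in $\theta$,
\begin{equation}\label{eq:slope}
\tfrac12\log(1+\|c_{a,b}-\theta\|^2)\le\Phi_d[a,b]+o_P(1).
\end{equation}

\step{Step 2: The shape of limiting profiles.} Fix $0\le t_1<t_2<t_3<t_4\le\bar t$ and $Q,\epsilon>0$. We claim that the set
\[
\mathcal H=\{\theta:\ \Phi_d[t_1,t_2]<\lambda(t_2,Q),\quad \Phi_d[t_3,t_4]>\lambda(t_3,Q)+\epsilon\}
\]
has prior mass $o(1)$. Suppose instead that its mass is at least $\eta>0$ along a subsequence. Let $\pi'$ be the prior conditioned on $\mathcal H$, with marginal density $q'\le q/\eta$. By~\eqref{eq:slope}, $c_{t_1,t_2}$ has risk at most $M(t_2,Q)+o(1)$ under $\pi'$. Proposition~\ref{prop:curve} gives $\mmse_{\lfloor t_3d\rfloor}(\pi')\le M(t_3,Q)+o(1)$.

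Now $\int f_\theta(N)\,\pi'(d\theta)=\mathsf I_{\pi'}(\theta;D)+\mathrm{KL}(q'\|q)$, and the last term lies in $[0,\log(1/\eta)]$. By the Gaussian maximum-entropy bound, sample $N+1$ adds at most $\frac12\log(1+\mmse_N(\pi'))$ to the mutual information. The mean of $\Phi_d[t_3,t_4]$ under $\pi'$ is therefore at most $\lambda(t_3,Q)+o(1)$, a contradiction. Starting instead from $\mmse_0\le B^2$, the same argument shows that $\Phi_d[t_3,t_4]>\lambda(t_3,B^2)+\epsilon$ has probability $o(1)$.

The random functions $\Phi_d$ are uniformly Lipschitz and vanish at zero. Pass to a subsequence that converges weakly, in the uniform norm, to $\Phi$. The events just excluded are open, so almost surely none of them holds for $\Phi$ with rational parameters. Shrink the intervals around points of differentiability $t<t'$. This gives $0\le\Phi'(t)\le\lambda(t,B^2)$, and shows that $\Phi'(t)<\lambda(t,Q)$ implies $\Phi'(t')\le\lambda(t',Q)$. Consequently
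\[
\Phi(t)=\int_0^t\lambda(u,p(u))\,du\quad\text{for a nonincreasing }p:[0,\bar t]\to[0,B^2].
\]
In particular $\Phi$ is concave. Let $P_1=p(\alpha-)$.

\step{Step 3: A deterministic inequality.} With $c=\alpha\cC(P_1)$, we claim that every partition satisfies
\begin{equation}\label{eq:part}
\sum_{A\in\cP}\Phi(t_A)-\Phi(\bar t)-(|\cP|-1)c\ge0.
\end{equation}
Fix the number $k$ of parts. The query's part has size at least $\alpha$, and each other part has size at least $\beta$. By concavity, the sum is smallest when all the remaining size goes to one part. If that is the query's part, the left side of~\eqref{eq:part} is concave in $k\in[1,s+1]$. Otherwise it is concave in $k\in[2,s+1]$. It is therefore enough to check the endpoints: one part, the partition $\{\{0\},[s]\}$, and the partition into singletons. The first gives equality.

For the second, put $a=\min(\alpha,s\beta)$ and $b=\max(\alpha,s\beta)$. Since $a\le\alpha\le b$,
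\[
\Phi(\alpha)+\Phi(s\beta)-\Phi(\bar t)=\int_0^a\Phi'-\int_b^{a+b}\Phi'\ge\Gamma_{P_1}(\alpha,s\beta)\ge c.
\]
For the third, we need $\int\chi\,\Phi'\ge c$, where $\chi=\mathbf 1_{[0,\beta]}-s^{-1}\mathbf 1_{[\alpha,\bar t]}$. The weight $\chi$ is nonnegative before $\max(\alpha,\beta)$ and nonpositive afterwards. Let $Q\le P_1$ be the left limit of $p$ at that point, so that $Q=P_1$ if $\beta\le\alpha$. Replacing $p$ by $P_1$ before $\alpha$, and by $Q$ after $\alpha$, cannot increase the integral. The result is
\[
I_{P_1}(\alpha)-I_Q(\alpha)+I_Q(\beta)-\frac{I_Q(\bar t)-I_Q(\alpha)}s.
\]
This is the bracket in~\eqref{eq:C}, so it is at least $c$.

\step{Step 4: The two alternatives.} For $j\ge3$, put $a_j=(1-2/j)\alpha$ and $b_j=(1-1/j)\alpha$. Our list contains those $c_{a_j,b_j}$, $j\le d$, for which $D'$ has enough samples. Let $\mathcal O_j$ be the open set of profiles such that either $\Phi[a_j,b_j]<\lambda(\alpha,P)-1/j$, or
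\[
\sum_{A\in\cP}\Phi(t_A)-\Phi(\bar t)>(|\cP|-1)\alpha r+1/j\quad\text{whenever }|\cP|\ge2.
\]
If $P_1<P$, the first condition holds for all large $j$. If $P_1\ge P$, the second holds for all large $j$, by~\eqref{eq:part} and $\cC(P)>r$. The portmanteau theorem gives $\liminf_d\PP(\Phi_d\in\mathcal O_j)\to1$ as $j\to\infty$. For fixed $j$, \eqref{eq:slope} and~\eqref{eq:iota} turn the two conditions into the two stated alternatives, outside an event of probability $o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\step{Upper bound.} If $r\ge\cC(B^2)$, use $\ridge_{0,B^2}(D')$ and~\eqref{eq:ridge}. Otherwise fix $P>P_r$, so that $\cC(P)>r$. We prove the bound with $P$ in place of $P_r$, and then let $P\downarrow P_r$. For $\alpha=0$ this is Theorem~\ref{thm:alg}, whose proof below is independent of this one.

Let $\alpha>0$. By the minimax theorem, it suffices to bound the Bayes risk for any sequence of priors on instances. Reserve $\lceil d^{3/4}\rceil$ query samples for validation and call the rest $D'$. This changes neither $\alpha$ nor $r$.

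Take $t$ from Lemma~\ref{lem:retrieve}. A \emph{trial} draws $t+1$ uniformly random subsets of the observed corpus, and treats the first $t$ as $Z$ and the last as $S$. It succeeds if the first $t$ avoid $J$ and the last contains $J$. Success has probability $2^{-s(t+1)}$, whatever the instance and data, and a successful trial has exactly the law in the lemma. Run $d\,2^{s(t+1)}$ trials, so that one succeeds with probability $1-o(1)$. From each trial, collect:
\begin{itemize}
\item the list of Proposition~\ref{prop:dich}, for the law of $\theta$ given $Z$;
\item the fit $\ridge_{0,B^2}(D'\cup D_{a_1}\cup\dots\cup D_{a_s})$, for each tuple $a$ with posterior mass at least $e^{-d^{2/3}}$ given $(Z,D',S)$.
\end{itemize}
Consider the first successful trial. Given $Z$, the data $V$ follow the Bayesian regression model, so Proposition~\ref{prop:dich} applies. In its first alternative, a collected point has squared error at most $M(\alpha,P)$. In its second, the maximum in Lemma~\ref{lem:retrieve} is zero, so the fit for $J$ is collected outside an event of probability $o(1)$. By~\eqref{eq:ridge}, that fit has squared error at most $M(\alpha+s\beta,B^2)+o_P(1)$. We have collected $e^{O(d^{2/3})}$ points, and validation finds the best of them up to $o_P(1)$.

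\step{Lower bound.} Fix $0<P<B^2$. Every Gaussian task or center below is drawn conditioned to lie in $\Theta$. This changes the joint law of the target, its center and its data by $o(1)$ in total variation. All their marginal log densities then change by $o_P(1)$, and the target's Bayes risks change by $o(1)$. We may therefore use the Gaussian formulas of Appendix~\ref{app:A}. Unused positions in the corpus receive the zero task.

\emph{The oracle term.} Draw $\theta\sim\mathcal N(0,PI_d/d)$ and fix $J$. The Bayes risk tends to $M(\alpha+s\beta,P)$. Let $P\uparrow B^2$.

It remains to show that $\liminf\mathcal E_d\ge M(\alpha,P)$ whenever $\cC(P)<r$. In each of two constructions, Lemma~\ref{lem:hide} with $\tau=\sqrt m$ replaces the corpus by one independent of $(\theta,D')$, and changes every estimator's risk by $o(1)$. The remaining risk is at least $M(\alpha,P)-o(1)$.

\emph{Repeated tasks.} Suppose that $\alpha=0$, or that the first term attains the minimum in~\eqref{eq:C}. Draw $\lfloor K/s\rfloor$ independent tasks from $\mathcal N(0,PI_d/d)$, repeat each $s$ times, and choose the target uniformly among them. Regard the $sn$ samples of a task as one record. By~\eqref{eq:gauss}, the information density between the query and the target's record is $m\,\cC(P)+o_P(m)$. Apply Lemma~\ref{lem:hide} with one row.

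\emph{Clustered tasks.} Otherwise, choose $Q\in(0,P)$ for which the bracket in~\eqref{eq:C} is below $\alpha r$. Choose integers $L_1,L_2$ with $sL_1L_2\le K$ and
\[
\lim\frac{\log L_1}d>I_P(\alpha)-I_Q(\alpha),\qquad \lim\frac{\log L_2}d>\frac1s\sum_{j<s}\Gamma_Q(\alpha+j\beta,\beta).
\]
Draw $L_1$ centers from $\mathcal N(0,(P-Q)I_d/d)$. Around each center $u$, draw an $s\times L_2$ array of tasks from $\mathcal N(u,QI_d/d)$. Choose a cluster uniformly, draw $\theta$ around its center in the same way, and plant $\theta$ once in each of its rows. Reveal all the centers to the learner.

Condition on the chosen cluster and its center. By~\eqref{eq:gauss},
\[
\kappa_H/d\to\sum_{j<|H|}\Gamma_Q(\alpha+j\beta,\beta).
\]
The summands increase in $j$, so Lemma~\ref{lem:hide} removes the planted datasets. The corpus is now generated from the centers alone. Hence the estimator is a randomized function of the query and the centers. By~\eqref{eq:gauss}, the information density between the query and the chosen center is $d(I_P(\alpha)-I_Q(\alpha))+o_P(d)$. Apply Lemma~\ref{lem:hide} again, with one row whose records are the centers.

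Letting $P\uparrow P_r$ completes the proof. \qed

\section{Proofs for Section~\ref{sec:few}}

\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

Fix any sequence of instances. First let $s=1$, and write $k^\star=J_1$.

\step{Step 1: The relevant dataset survives.} Couple the algorithm with a run that uses the same coins, deletes $D_{k^\star}$, and ignores the stopping rule. The centers of that run are independent of $D_{k^\star}$. With probability at least $1-Tm^{-1/2}$, the index $k^\star$ never enters any $U_t$. The two runs then have the same $(c_t,\hat v_t)$ until the real run stops.

By Lemma~\ref{lem:pred} and the initialization, $\|c_t-\theta\|^2\le\hat v_t+o_P(1)$. So~\eqref{eq:ridge} gives
\[
1+\|u_{k^\star}-\theta\|^2\le\phi(\hat v_t)+o_P(1).
\]
The filter uses fresh samples and has slack $1/T$. Thus $k^\star$ passes every filter with probability $1-o(1)$. If the loop stops, the candidates therefore include a fit with squared error at most $M(\beta,B^2)+o_P(1)$.

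\step{Step 2: Otherwise some center is accurate.} When $|\Omega_{t+1}|>m$, Chebyshev's inequality shows that, with conditional probability $1-o(1)$,
\[
\frac{|U_t\cap\Omega_{t+1}|}{|U_t|}\ge\frac{|\Omega_{t+1}|}{2|\Omega_t|}.
\]
Each survivor has $\varphi_{\nu_t}$-likelihood at least $(2\pi e\nu_t)^{-\ell/2}$ on the current batch. The pair $(\mu,\nu_t)$ is independent of that batch. Hence, in each round that does not stop, Lemma~\ref{lem:pred} gives
\[
\tfrac12\log(1+\hat v_{t+1})\le\tfrac12\log\nu_t+\frac1\ell\log\frac{|\Omega_t|}{|\Omega_{t+1}|}+o_P(1).
\]
By~\eqref{eq:der}, $0<\phi'\le1\le\phi(0)$, so $\phi(v)/(1+v)$ is nonincreasing. If $\hat v_t\ge P$, this implies
\[
\tfrac12\log\nu_t\le\tfrac12\log(1+\hat v_t)-\cC(P)+\frac1{2T}.
\]
Suppose that the loop never stops and that every $\hat v_t\ge P$. Summing over the rounds gives
\[
0\le\tfrac12\log(1+B^2)+\tfrac12-T\cC(P)+(T+1)r+o_P(1).
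\]
By~\eqref{eq:T}, this event has probability $o(1)$. Some candidate thus has squared error at most $\max\{M(\beta,B^2),P\}+o_P(1)$. There are at most $m+T+1$ candidates and $(1+o(1))\ell$ unused samples, so validation succeeds. Each round costs $K\,\mathrm{poly}(d)$.

\step{Step 3: Several relevant datasets.} Put $\Lambda=\log(Kd)=o(d)$ and $n_0=\lceil d^{3/4}\Lambda^{1/4}\rceil=o(n)$. From each $D_k$ take two disjoint sets of $n_0$ samples, and let $b_k,b'_k$ be their averages of $xy$.

Gaussian norm bounds give $\max_k(\|b_k\|+\|b'_k\|)=O(\sqrt{d/n_0})$ with probability $1-o(1)$. For a fixed unit vector $\omega$, the variable $\omega^\top(b_k-\theta_k)$ is an average of centered sub-exponential variables. By Bernstein's inequality it is $O(\sqrt{\Lambda/n_0})$, except with probability $e^{-3\Lambda}$. The same holds for $b_k'$. Conditioning on one set of samples and taking a union bound over pairs,
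\[
\max_{k,l}\bigl|\langle b_k-b_l,b'_k-b'_l\rangle-\|\theta_k-\theta_l\|^2\bigr|=O_P\bigl((\Lambda/d)^{1/4}\bigr).
\]
Call $k$ and $l$ neighbors if this inner product is at most $(\Lambda/d)^{1/8}$. Scan the indices, and group each unassigned index with $s-1$ unassigned neighbors whenever it has that many. With probability $1-o(1)$, the members of $J$ are mutual neighbors, so some group meets $J$. All parameters in that group are within $o(1)$ of $\theta$.

Pool the unused samples of each group, and run the algorithm with $s\beta$ in place of $\beta$. Given the grouping, the pooled datasets are independent, because the groups are disjoint. The labels of the distinguished group differ from exact target labels by a vector of norm $o_P(\sqrt d)$. Since $\|GX^\top\|_{\rm op}=O(d^{-1/2})$, its ridge fits change by $o_P(1)$. Steps 1 and 2 used no property of the distractors except independence, so they apply. Grouping costs $K^2\,\mathrm{poly}(d)$. \qed

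\subsection{Proof of Theorem~\ref{thm:dep}}

\step{Upper bound.} The zero estimator has prediction risk at most $1+B^2$. For the other term, apply Lemma~\ref{lem:pred} with $\ell=m-\lceil\sqrt m\rceil$, $\nu=1+M(\beta,B^2)$, and $\mu$ uniform on the $K$ fits $\ridge_{0,B^2}(D_k)$. Keeping only the relevant fit in the mixture and using~\eqref{eq:ridge},
\[
-\tfrac1\ell\log q_{\mu,\nu}(D)\le\tfrac12\log(2\pi e\nu)+r+o_P(1).
\]
The prediction risk is therefore at most $e^{2r}\nu+o(1)$.

\step{Lower bound.} For $r=0$, use the oracle bound. For $r>0$, fix $P<B^2$ and $\beta_0\in[0,\beta)$ with $\lambda(\beta_0,P)-\lambda(\beta,P)<r$. Draw $\theta$ from $\mathcal N(0,PI_d/d)$ conditioned on $\Theta$, and place its dataset at a uniform position. Give every distractor a copy of its first $\lfloor\beta_0d\rfloor$ samples. Complete each distractor with fresh samples from its own task, drawn independently from the posterior given the shared samples.

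Condition on the shared samples. By~\eqref{eq:gauss}, the information density between the query and the rest of the relevant dataset is $m(\lambda(\beta_0,P)-\lambda(\beta,P))+o_P(m)$. Lemma~\ref{lem:hide} leaves only the query and the shared samples as information about $\theta$. The excess risk is thus at least $M(\beta_0,P)-o(1)$. The supremum of $1+M(\beta_0,P)$ over the admissible pairs $(\beta_0,P)$ is the claimed value. \qed

\end{document}
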